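# On the exact contingent derivative for degenerate Karush–Kuhn–Tucker systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov used 2-regularity to bound the contingent derivative of the solution multifunction of a parametric Karush–Kuhn–Tucker (KKT) system. We ask when their bound is exact, and what the derivative is when it is not. We work under a regularity condition that allows nonunique multipliers and noncanonical perturbations. Whatever the constraint gradients are, it holds at all multipliers for almost every choice of the second-order data. Under this condition the multifunction is protodifferentiable, and its derivative is determined by the data up to order three, but in general not by the data up to order two. At strictly complementary multipliers we obtain a formula for the derivative. It shows that the bound is exact in the primal variables at every such multiplier, and in all variables at almost every one. However, if a second-order condition holds and the number of parameters is at most the dimension of the multiplier set, the bound is strict at every such multiplier that survives some perturbation.

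**Key words:** KKT system, Contingent derivative, Protodifferentiability, Nonunique multipliers, 2-regularity

**AMS subject classifications:** 90C31, 49J53

## 1. Introduction

Given $\Phi:\mathbf R^s\times\mathbf R^n\to\mathbf R^n$ of class $C^2$ and $G:\mathbf R^s\times\mathbf R^n\to\mathbf R^m$ of class $C^3$, we study the KKT system

$$\Psi(p,\mu):=\Phi(p)-G_x(p)^T\mu=0,\qquad \min\{\mu,G(p)\}=0. \tag{1.1}$$

Here $p=(\sigma,x)$, the parameter is $\sigma\in\mathbf R^s$, and the minimum is componentwise. The choice $\Phi=f_x$ corresponds to minimizing $f(\sigma,\cdot)$ subject to $G(\sigma,\cdot)\ge0$.

Let $\mathcal{KKT}$ be the set of solutions $(p,\mu)$, and fix a base solution $(0,\bar\mu)$. Inactive constraints play no local role, so we discard them and assume $G(0)=0$. Derivatives written without an argument are taken at the base solution. Put $B=G_x$, $H=\Psi_x$, $I=\{1,\dots,m\}$, $I_+=\{i\mid\bar\mu_i>0\}$ and $I_0=I\setminus I_+$. The base multipliers form the polyhedron $M=\{\mu\ge0\mid B^T\mu=\Phi(0)\}$.

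The *contingent cone* $\mathcal C$ consists of the vectors $\zeta=(u,v)$ for which the distance from $(0,\bar\mu)+t\zeta$ to $\mathcal{KKT}$ is $o(t)$ along some sequence $t\to0+$. Requiring this along every such sequence defines the *tangent cone* $\mathcal T$. We call $u=(d,\xi)$ the primal part of $\zeta$. The cone $\mathcal C$ is the graph of the contingent derivative of the KKT multifunction, and protodifferentiability means $\mathcal T=\mathcal C$.

The cone $\mathcal C$ lies in the solution set $\mathcal L$ of the linearized system

$$\Psi_pu=B^Tv,\qquad G'_{I_+}u=0,\qquad\min\{v_{I_0},G'_{I_0}u\}=0. \tag{1.2}$$

Izmailov and Solodov [12, Proposition 3.1] improved this to

$$\mathcal C\subset\mathcal L\cap\mathcal Q=\{\zeta\in\mathcal L\mid(\Psi''[\zeta,\zeta],\,G''_{I_+}[u,u])\in\operatorname{im}\Gamma\}, \tag{1.3}$$

where $\Gamma(h,\chi)=(\Psi_ph-B^T\chi,\ G'_{I_+}h)$. (We have written their quadratic cone $\mathcal Q$ in the form it takes on $\mathcal L$.) They showed that (1.3) can be sharper than the linearization. Our question is how much it still misses. When is (1.3) an equality, and how many derivatives are needed to find $\mathcal C$ when it is not?

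We answer this under a condition (R), introduced in Section 2. Under strong second-order sufficiency, (R) reduces to 2-regularity of subsystems of the constraints in the joint variable $(\sigma,x)$. For arbitrary $\Phi(0)$ and $G'$, it holds at all multipliers for almost every $(\Phi',G'')$. In Section 3 we prove the following under (R).

- We have $\mathcal T=\mathcal C$, and this cone is unchanged when $\Phi$ and $G$ are replaced by their Taylor polynomials of degrees 2 and 3. Its primal part is an explicit second-order cone.
- If $I_0=\emptyset$, the vectors $v$ that go with a primal part $u\neq0$ form a set $v^0+K(u)$. The shift $v^0$ solves a linear system involving third derivatives. The cone $K(u)$ is determined by second-order information at the neighbouring multipliers.
- This formula gives the statements on exactness of (1.3) announced in the abstract.

For $I_0\ne\emptyset$ we reduce the dual part to a polynomial system, but give no closed formula for it. We also treat constraints that degenerate to order $k$, under strong second-order sufficiency. In that case derivatives of $G$ up to order $2k+1$ suffice. Section 4 shows that the orders $3$ and $2k+1$ cannot be lowered.

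The equality $\mathcal C=\mathcal L$ is known for canonical perturbations under the Mangasarian–Fromovitz condition [14], under a piecewise version of that condition [12], and under metric subregularity of (1.1). See [8] for the last case and for the difficulties caused by nonunique multipliers. Equality in (1.3) is known when a smooth reformulation of (1.1) is 2-regular on a dense subset of $\mathcal L\cap\mathcal Q$ [12]. None of these results can apply when (1.3) is strict. Lipschitzian and square-root stability of a given multiplier are studied in [11]. The graphical derivatives of normal cone mappings in [6, 1] allow degenerate constraints and use a second-order selection of multipliers akin to (2.2) below. The multiplier is eliminated there, so its velocity $v$ is not described. We know of no earlier computation of $\mathcal C$ for a general class of systems in which (1.3) is strict.

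Several ideas are borrowed. Requiring 2-regularity of constraint subsystems follows the 2-LICQ of Gfrerer and Outrata [7]. Comparing a zero set with that of a Taylor polynomial is the theme of Kuo's work on sufficiency of jets [13]; see also [5]. Kuo's theorem concerns isolated singularities, whereas (1.1) can be singular along all of $\{0\}\times M$. Our passage from subgradient estimates to an error bound is Ioffe's argument [10].

We use the following notation. Norms are Euclidean, and an index set as a subscript selects components or rows. For a set $\mathcal X$ of pairs $(u,v)$, put $\mathcal X_u=\{v\mid(u,v)\in\mathcal X\}$ and $\pi\mathcal X=\{u\mid\mathcal X_u\ne\emptyset\}$. Since $\mathcal L_0$ consists of feasible directions of $M$ at $\bar\mu$, we always have

$$\mathcal T_0=\mathcal C_0=\mathcal L_0. \tag{1.4}$$

For $J\subset I$, let $P_J$ be the orthogonal projector onto $(\operatorname{im}G_J')^\perp$. Define linear operators $D_J(u)$ and $E(u)$ by

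$$D_J(u)h=G'_Jh+P_JG_J''[u,h],\qquad E(u)\eta=G''[u,(0,\eta)].$$

Three standard conditions will appear.

- $G_J$ is *2-regular with respect to* $u$ if $D_J(u)$ is onto.
- The *strong second-order sufficiency condition* (SSOSC) is $\langle H\eta,\eta\rangle>0$ for all $\eta\in\ker B_{I_+}\setminus\{0\}$.
- The *second-order condition* (SOC) is $\langle H\eta,\eta\rangle\neq0$ for all $\eta\in\ker B\setminus\{0\}$.

## 2. An error bound along regular directions

For $I_+\subset A\subset J\subset I$, define the polyhedral cones

$$V_A=\{v\in\mathbf R^m\mid v_{I_0}\ge0,\ v_{I\setminus A}=0\},\qquad Y_J=\{g\in\mathbf R^m\mid g\ge0,\ g_J=0\}.$$

The pair $(A,J)$ is *admissible* for $u$ if there exist $v$ and $h$ with

$$\Psi_pu=B^Tv,\qquad v\in V_A, \tag{2.1}$$

$$G'u\in Y_J,\qquad G'h+\tfrac12G''[u,u]\in Y_J. \tag{2.2}$$

Let $\mathcal P=\mathcal P(\bar\mu)$ be the cone of those $u$ that have an admissible pair.

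**Definition 2.1.** A direction $u\ne0$ is *regular* if, for every pair $(A,J)$ admissible for $u$, the system

$$\Psi_p^T\eta+D_J(u)^Tw=0,\quad B_A\eta=0,\quad E_A(u)\eta\in\operatorname{im}B_A,\quad\langle H\eta,\eta\rangle\le0 \tag{2.3}$$

has only the solution $(\eta,w)=0$. *Condition* (R) holds at $\bar\mu$ if every $u\neq0$ is regular.

Directions outside $\mathcal P$ are automatically regular. Both $\mathcal P$ and (R) involve only $\bar\mu$, $\Phi'$, $G'$ and $G''$.

**Proposition 2.1.**

*(a) Under SSOSC, $u\ne0$ is regular if and only if $G_J$ is 2-regular with respect to $u$ for every admissible pair $(A,J)$.*

*(b) Condition (R) holds if $(\Psi_\sigma,G_\sigma):\mathbf R^s\to\mathbf R^{n+m}$ is onto, and hence for canonical perturbations.*

*(c) Fix $\Phi(0)$, $G(0)=0$ and $G'$. For almost every $(\Phi',G'')$, condition (R) holds at all $\bar\mu\in M$ simultaneously. When $\Phi=f_x$, the same is true for almost every $(f'',G'')$.*

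*Proof.* In (a), the second and fourth relations in (2.3) force $\eta=0$, leaving $D_J(u)^Tw=0$. In (b), $P_J=0$ and the first relation alone gives $(\eta,w)=0$.

For (c), let $\alpha$ denote the variable data. Fix $A\subset J\subset I$ such that the affine space $M_A=\{\mu\mid B^T\mu=\Phi(0),\ \mu_{I\setminus A}=0\}$ is nonempty. For $u\ne0$, $\mu\in M_A$ and $\nu\in\mathbf R^{|A|}$, put

$$\Xi(\alpha;u,\mu,\nu)=\big(\Psi_p(0,\mu)u-B_A^T\nu,\ \ G_J'u+\tfrac12P_JG_J''[u,u]\big).$$

Split the target space as $\mathbf R^n\oplus\operatorname{im}P_J\oplus\operatorname{im}G'_J$. Since $u\ne0$, variations of $\Phi'$ (or of $f''$) span the first summand. Variations of $G''$ span the second modulo the first, and variations of $u$ span the third modulo the other two. So $\Xi$ is a submersion. By the parametric transversality theorem [9, Chapter 3], zero is a regular value of $\Xi(\alpha;\cdot)$ for almost every $\alpha$. Take $\alpha$ with this property for each of the finitely many pairs $(A,J)$.

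Let $\bar\mu\in M$, and let $(A,J)$ be admissible for $u\ne0$. Then $(u,\bar\mu,v_A)$ is a zero of $\Xi(\alpha;\cdot)$. The first three relations in (2.3) say that $(\eta,w)$ annihilates the partial derivatives of $\Xi$ there in $u$, $\nu$ and $\mu$, respectively. Hence $(\eta,w)=0$. $\square$

We now rescale the primal variable, leaving the multiplier unscaled. Fix an integer $k\ge1$. For $t>0$, $y=(u',\mu)$ and $p=tu'$, put

$$R_t(y)=\big(t^{-k}\Psi(p,\mu),\ t^{-2k}\min\{\mu,G(p)\}\big),\qquad X_t=R_t^{-1}(0).$$

Thus $y\in X_t$ means $(tu',\mu)\in\mathcal{KKT}$. With $(t,y)$ we associate the index sets

$$A=\{i\mid G_i(p)<\mu_i\},\qquad J=\{i\mid G_i(p)\le\mu_i\}. \tag{2.4}$$

Given $u$, write $\bar y=(u,\bar\mu)$. For small $t$ and $y$ near $\bar y$, we have $I_+\subset A\subset J$.

**Lemma 2.1.** *Let $k=1$, $t_j\to0+$, $y_j=(u_j,\mu_j)\to\bar y$ and $R_{t_j}(y_j)\to0$. If the sets (2.4) do not depend on $j$, they form an admissible pair for $u$.*

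*Proof.* Put $p_j=t_ju_j$. Since $\min\{\mu_j,G(p_j)\}=o(t_j^2)$, the vector $\mu_j-\bar\mu$ is within $o(t_j^2)$ of $V_A$, and $G(p_j)$ is within $o(t_j^2)$ of $Y_J$. The expansion

$$o(t_j)=\Psi(p_j,\mu_j)=-B^T(\mu_j-\bar\mu)+t_j\Psi_pu+o(t_j)$$

shows that $\Psi_pu$ is in the closure of $B^TV_A$. Next, $G'u=\lim G(p_j)/t_j\in Y_J$. Finally,

$$G(p_j)/t_j^2=G'u_j/t_j+\tfrac12G''[u,u]+o(1),$$

so $\frac12G''[u,u]$ is in the closure of $Y_J-\operatorname{im}G'$. Both $B^TV_A$ and $Y_J-\operatorname{im}G'$ are polyhedral, hence closed. $\square$

For a given $u\ne0$ we shall assume one of two hypotheses.

- **(H1)** $k=1$ and $u$ is regular.
- **(H2)** $\Phi\in C^{k+1}$, $G\in C^{2k+1}$, SSOSC holds, and there is $c>0$ such that

$$\|G_J(p)\|+\|\min\{0,G(p)\}\|+\|p\|\,\|G_J'(p)^Ta\|\ge c\|p\|^{k+1} \tag{2.5}$$

for all $p$ near $0$, all $J$ with $I_+\subset J\subset I$, and all unit vectors $a\in\mathbf R^{|J|}$.

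Inequality (2.5) is a version of Kuo's condition [13], imposed on the constraints alone. Suppose that $G$ is analytic and that the active gradients $G_i'(p)$ are linearly independent at each feasible $p\ne0$ near $0$. Then the left-hand side of (2.5) vanishes only for $p=0$. By the Łojasiewicz inequality for subanalytic functions [2, Theorem 6.4], (2.5) holds for some $k$.

Let $\mathcal J_t(y)$ be the set of Jacobians at $y$ of the mappings obtained from $R_t$ by replacing each $\min\{\mu_i,G_i\}$ with $\theta_iG_i+(1-\theta_i)\mu_i$. Here the constants $\theta_i\in[0,1]$ satisfy $\theta_i=1$ for $i\in A$ and $\theta_i=0$ for $i\notin J$.

**Lemma 2.2.** *Under (H1) or (H2), there is $\gamma>0$ with the following property. If $t$, $\|y-\bar y\|$ and $\|R_t(y)\|$ are at most $\gamma$, then $\|\Lambda^Tz\|>\gamma$ for all $\Lambda\in\mathcal J_t(y)$ and all unit vectors $z$.*

*Proof.* Otherwise there are $t_j\to0+$, points $y_j=(u_j,\mu_j)\to\bar y$ with $R_{t_j}(y_j)\to0$, matrices $\Lambda_j\in\mathcal J_{t_j}(y_j)$, and unit vectors $(\eta_j,\omega_j)$ with $\Lambda_j^T(\eta_j,\omega_j)\to0$. Put $p_j=t_ju_j$. We may assume that the sets (2.4) do not depend on $j$.

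Let $a_j$ be obtained by multiplying the components of $\omega_j$ by the weights $\theta_i$ of $\Lambda_j$, and let $b_j=\omega_j-a_j$. Then $a_j$ vanishes outside $J$, $b_j$ vanishes on $A$, $\|a_j\|\le1$, and $\langle a_j,b_j\rangle\ge0$. The two blocks of $\Lambda_j^T(\eta_j,\omega_j)$, the first multiplied by $t_j^{k-1}$, give

$$\Psi_p(p_j,\mu_j)^T\eta_j+t_j^{-k}G'(p_j)^Ta_j\to0, \tag{2.6}$$

$$-t_j^{-k}G_x(p_j)\eta_j+t_j^{-2k}b_j\to0. \tag{2.7}$$

From (2.7) we get $b_j\to0$ and

$$\|(\eta_j,a_j)\|\to1,\qquad (G_x(p_j)\eta_j)_A=o(t_j^k). \tag{2.8}$$

Take the inner product of (2.6) with $(0,\eta_j)$ and of (2.7) with $a_j$, and add. The terms with $t_j^{-k}$ cancel. Since $\langle a_j,b_j\rangle\ge0$, we obtain

$$\limsup_j\,\langle H\eta_j,\eta_j\rangle\le0. \tag{2.9}$$

Assume (H1). By Lemma 2.1, $(A,J)$ is admissible. Regard $a_j$ as a vector in $\mathbf R^{|J|}$ and put

$$w_j=t_j^{-1}(\mathrm{Id}-P_J)a_j+P_Ja_j,\qquad D^j=(\mathrm{Id}-P_J+t_j^{-1}P_J)\,G'_J(p_j).$$

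The second term of (2.6) equals $(D^j)^Tw_j$, and $D^j\to D_J(u)$. The numbers $\rho_j=\|(\eta_j,w_j)\|$ satisfy $\liminf\rho_j\ge1$. Pass to a subsequence along which $(\eta_j,w_j)/\rho_j\to(\eta,w)\neq0$.

Now (2.6) gives the first relation in (2.3), and (2.9) gives the last. By (2.8),

$$(B_A+t_jE_A(u))\,\eta_j/\rho_j=o(t_j),$$

whence $B_A\eta=0$ and $E_A(u)\eta\in\operatorname{im}B_A$. This contradicts the regularity of $u$.

Assume (H2). By (2.8) and (2.9), every cluster point $\eta$ of $\{\eta_j\}$ satisfies $B_{I_+}\eta=0$ and $\langle H\eta,\eta\rangle\le0$. SSOSC gives $\eta_j\to0$, so $\|a_j\|\to1$. Then (2.6) yields $G'(p_j)^Ta_j=o(t_j^k)$. Moreover, $G_J(p_j)$ and $\min\{0,G(p_j)\}$ are $o(t_j^{2k})$. Since $2k\ge k+1$ and $\|p_j\|/t_j\to\|u\|>0$, this contradicts (2.5). $\square$

**Theorem 2.1.** *Under (H1) or (H2), there are $\gamma,\delta>0$ such that*

$$\operatorname{dist}(y,X_t)\le\|R_t(y)\|/\gamma$$

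*whenever $t$, $\|y-\bar y\|$ and $\|R_t(y)\|$ are at most $\delta$.*

*Proof.* Take $\gamma$ from Lemma 2.2, and let $\tilde y$ minimize the coercive function $\|R_t(\cdot)\|+\gamma\|\cdot-y\|$. Then $\|R_t(\tilde y)\|\le\|R_t(y)\|$ and $\|\tilde y-y\|\le\|R_t(y)\|/\gamma$. For small $\delta$, Lemma 2.2 therefore applies at $\tilde y$.

Suppose that $R_t(\tilde y)\ne0$, and put $z=R_t(\tilde y)/\|R_t(\tilde y)\|$. By [4, Theorem 2.3.9 and Proposition 2.3.12], every Clarke subgradient of $\|R_t(\cdot)\|$ at $\tilde y$ has the form $\Lambda^Tz$ with $\Lambda\in\mathcal J_t(\tilde y)$. By minimality, one of them has norm at most $\gamma$, contrary to Lemma 2.2. Hence $\tilde y\in X_t$. $\square$

## 3. The contingent derivative and exactness of the estimate

We use two facts about a semialgebraic set $X$ and a point $z\in X$; see [3] for the background.

- The tangent and contingent cones to $X$ at $z$ coincide. Indeed, the bounded semialgebraic function $t\mapsto\operatorname{dist}(z+t\zeta,X)/t$ has a limit as $t\to0+$.
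- This cone is semialgebraic, of dimension at most $\dim X$. Indeed, it is the slice $t=0$ of the frontier of $\{(t,\zeta)\mid t>0,\ z+t\zeta\in X\}$. That set has dimension $\dim X+1$, and its frontier has smaller dimension.

A hat will mark the objects obtained when $\Phi$ and $G$ are replaced by their Taylor polynomials at $0$ of degrees $k+1$ and $2k+1$.

**Theorem 3.1.** *Let $u\ne0$, and assume (H1) or (H2). Then*

$$\mathcal T_u=\mathcal C_u=\hat{\mathcal C}_u,$$

*and this set is semialgebraic of dimension at most $s-1$. In particular, $\mathcal T=\mathcal C=\hat{\mathcal C}$ under (R) with $k=1$, and also under (H2).*

*Proof.* We have $v\in\mathcal C_u$ if and only if, for some sequence $t_j\to0+$, there are points

$$(u_j,\mu_j)\in X_{t_j}\quad\text{with}\quad u_j\to u,\quad(\mu_j-\bar\mu)/t_j\to v. \tag{3.1}$$

We have $v\in\mathcal T_u$ if and only if such points exist for every sequence $t_j\to0+$.

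The Taylor polynomials inherit (H1) or (H2), the latter with a smaller $c$. Uniformly for bounded $\mu$, we have $\Psi-\hat\Psi=o(\|p\|^{k+1})$ and $G-\hat G=o(\|p\|^{2k+1})$. Hence $R_t-\hat R_t=o(t)$ uniformly on bounded sets. By Theorem 2.1, any points as in (3.1) are within $o(t_j)$ of $\hat X_{t_j}$. A change of this size does not affect the limits in (3.1). The argument is symmetric in the two systems, so $\mathcal C_u=\hat{\mathcal C}_u$ and $\mathcal T_u=\hat{\mathcal T}_u$. The polynomial system has a semialgebraic solution set, so $\hat{\mathcal T}=\hat{\mathcal C}$.

For the dimension bound, we may now assume that the data are polynomial. With $\gamma$ from Lemma 2.2, consider the semialgebraic set

$$\Omega=\{(tu',\mu)\mid0<t\le\gamma,\ (u',\mu)\in X_t,\ \|(u',\mu)-\bar y\|\le\gamma\}.$$

Each point of $\Omega$ solves the $n+m$ equations $\Psi=0$, $G_J=0$, $\mu_{I\setminus J}=0$, with $J$ given by (2.4). By Lemma 2.2, with $\theta_i=1$ on $J$, their Jacobian at that point is onto. Thus $\Omega$ lies in finitely many manifolds of dimension $s$.

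The contingent cone to $\Omega\cup\{(0,\bar\mu)\}$ at $(0,\bar\mu)$ therefore has dimension at most $s$. It contains the cone generated by $\{u\}\times\mathcal C_u$, which has dimension $\dim\mathcal C_u+1$ when $\mathcal C_u\neq\emptyset$. This proves the bound. The last assertion follows with (1.4). $\square$

The primal part of $\mathcal C$ needs no third derivatives.

**Theorem 3.2.** *For a regular direction $u$, the following are equivalent:*

*(a) $u\in\mathcal P$;*

*(b) $\mathcal C_u\ne\emptyset$;*

*(c) there are $t_j\to0+$ and $(u_j,\mu_j)\to(u,\bar\mu)$ with $(t_ju_j,\mu_j)\in\mathcal{KKT}$.*

*In particular, (R) implies $\pi\mathcal C=\mathcal P$.*

Condition (c) prescribes no rate for $\mu_j\to\bar\mu$. So a multiplier that can be approached along a regular direction at all can be approached with a finite velocity.

*Proof.* Clearly (b) implies (c). Lemma 2.1, applied to a subsequence, shows that (c) implies (a).

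Let $(A,J)$, $v$ and $h$ satisfy (2.1) and (2.2), and put $y_t=(u+th,\bar\mu+tv)$. By (2.1), $\Psi(tu+t^2h,\bar\mu+tv)=O(t^2)$. By (2.2), $G(tu+t^2h)$ is within $O(t^3)$ of $Y_J$. For small $t$, the vector $\bar\mu+tv$ is nonnegative and vanishes outside $J$. Hence the complementarity residual is $O(t^3)$, and $R_t(y_t)=O(t)$ with $k=1$.

Theorem 2.1 gives $(u_t,\mu_t)\in X_t$ with $u_t\to u$ and $\mu_t-\bar\mu=O(t)$. Any cluster point of $(\mu_t-\bar\mu)/t$ belongs to $\mathcal C_u$. $\square$

For the rest of this section let $I_0=\emptyset$. Put $P=P_I$ and $N=\ker B^T$, so that $\dim N=\dim M$. The cones $\mathcal P(\mu)$ at the positive multipliers together form the set

$$\Sigma=\{(u',\mu)\mid\mu\in M,\ \mu>0,\ \Psi_p(0,\mu)u'\in\operatorname{im}B^T,\ G'u'=0,\ PG''[u',u']=0\}.$$

For $u\in\mathcal P$, let $K(u)\subset N$ be the cone of all finite limits

$$\lim_j\,(\mu_j-\bar\mu)/t_j,\quad\text{where }t_j\to0+,\ \ (u_j,\mu_j)\in\Sigma,\ \ u_j\to u.$$

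This cone involves no derivatives beyond $\Phi'$ and $G''$.

**Theorem 3.3.** *Let $I_0=\emptyset$, and let $u\in\mathcal P$ be regular. Then the linear system*

$$\begin{aligned}
&B^Tv^0=\Psi_pu,\qquad G'h+\tfrac12G''[u,u]=0,\\
&\Psi_ph+\tfrac12\Psi_{pp}[u,u]-E(u)^Tv^0-B^T\chi=0,\\
&P\big(G''[u,h]+\tfrac16G'''[u,u,u]\big)=0
\end{aligned} \tag{3.2}$$

*in $(v^0,h,\chi)$ is solvable, and for any solution*

$$\mathcal T_u=\mathcal C_u=v^0+K(u). \tag{3.3}$$

*Moreover, $\Sigma$ is a smooth manifold near $(u,\bar\mu)$.*

*Proof.* By Theorem 3.1 we may assume that the data are polynomial. For $q=(u',\lambda,\nu)\in\mathbf R^{s+n}\times N\times N^\perp$, put

$$\Theta(t,q)=\Big(t^{-1}\Psi(tu',\bar\mu+\lambda+t\nu),\ \ \big(t^{-1}(\mathrm{Id}-P)+t^{-2}P\big)G(tu')\Big).$$

Since $\Psi(0,\bar\mu+\lambda)=0$, $G(0)=0$ and $PG'=0$, this mapping is polynomial in $(t,q)$, with

$$\Theta(0,q)=\big(\Psi_p(0,\bar\mu+\lambda)u'-B^T\nu,\ \ G'u'+\tfrac12PG''[u',u']\big).$$

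The operator $B^T$ is injective on $N^\perp=\operatorname{im}B$. So the zeros of $\Theta(0,\cdot)$ with small $\lambda$ correspond to the points $(u',\bar\mu+\lambda)\in\Sigma$, and $\nu$ is a polynomial function of $(u',\lambda)$ on this zero set. Let $\bar q=(u,0,\bar\nu)$ correspond to $(u,\bar\mu)$. Using $PG''[u,u]=0$, we compute

$$\Theta_q(0,\bar q)(h,\ell,\chi)=\big(\Psi_ph-E(u)^T\ell-B^T\chi,\ \ D_I(u)h\big),$$

$$\Theta_t(0,\bar q)=\big(\tfrac12\Psi_{pp}[u,u]-E(u)^T\bar\nu,\ \ \tfrac12G''[u,u]+\tfrac16PG'''[u,u,u]\big).$$

Let $(\eta,w)$ annihilate the range of $\Theta_q(0,\bar q)$. Then the first three relations in (2.3) hold with $A=J=I$. Since $PB=0$, they give $D_I(u)(0,\eta)=0$. Multiplying the first relation by $(0,\eta)$ yields $\langle H\eta,\eta\rangle=0$. By regularity, $(\eta,w)=0$.

Thus $\Theta_q(0,\bar q)$ is onto. The implicit function theorem gives the assertion about $\Sigma$. It also gives $\kappa>0$ such that

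$$\operatorname{dist}\big(q,\{\Theta(t,\cdot)=0\}\big)\le\kappa\|\Theta(t,q)\| \tag{3.4}$$

for $(t,q)$ near $(0,\bar q)$.

In (3.2) we may take $\chi\in N^\perp$. The system then says exactly that $g=(h,v^0-\bar\nu,\chi)$ lies in $\mathbf R^{s+n}\times N\times N^\perp$ and solves $\Theta_t(0,\bar q)+\Theta_q(0,\bar q)g=0$. It is therefore solvable, and for any solution

$$\Theta(t,q+tg)-\Theta(0,q)=o(t)\quad\text{as }(t,q)\to(0,\bar q). \tag{3.5}$$

Let $\ell\in K(u)$ be given by $t_j$ and $(u_j,\mu_j)\in\Sigma$. The corresponding zeros $q_j=(u_j,\mu_j-\bar\mu,\nu_j)$ of $\Theta(0,\cdot)$ tend to $\bar q$. By (3.4) and (3.5), $\Theta(t_j,\cdot)$ has a zero of the form $q_j+t_jg+o(t_j)$. It gives a solution of (1.1) with $p=t_ju+o(t_j)$ and multiplier

$$\mu_j+t_j(v^0-\bar\nu)+t_j\nu_j+o(t_j)=\bar\mu+t_j(\ell+v^0)+o(t_j).$$

Hence $v^0+\ell\in\mathcal C_u$.

Conversely, let $(t_ju_j,\bar\mu+t_jv_j)\in\mathcal{KKT}$ with $t_j\to0+$ and $(u_j,v_j)\to(u,v)$. For large $j$ the multipliers are positive, so $G(t_ju_j)=0$. Write $v_j=\ell_j+\nu_j$ with $\ell_j\in N$ and $\nu_j\in N^\perp$. By (1.2), $\nu_j\to\bar\nu$. Thus $q_j=(u_j,t_j\ell_j,\nu_j)$ is a zero of $\Theta(t_j,\cdot)$, and $q_j\to\bar q$.

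By (3.4) and (3.5), $\Theta(0,\cdot)$ has a zero of the form $q_j-t_jg+o(t_j)$. Its $\lambda$-component is $t_j(v-v^0)+o(t_j)$, so $v-v^0\in K(u)$. $\square$

We can now compare $\mathcal C$ with the estimate (1.3).

**Corollary 3.1.** *Let $I_0=\emptyset$, and let (R) hold at $\bar\mu$.*

*(a) The estimate is exact in the primal variables: $\pi\mathcal C=\pi(\mathcal L\cap\mathcal Q)$.*

*(b) Under SOC, (1.3) is an equality if and only if $K(u)=N$ for all $u\in\mathcal P\setminus\{0\}$.*

*(c) Under SOC and with $s\le\dim M$, (1.3) is an equality only when $\mathcal{KKT}$ coincides with $\{0\}\times M$ near $(0,\bar\mu)$.*

*(d) If (R) holds throughout a relatively open set $U\subset M$ of positive multipliers, then (1.3) is an equality at almost every multiplier in $U$.*

*Proof.* If $(u,v)\in\mathcal L\cap\mathcal Q$, then $G''[u,u]\in\operatorname{im}G'$, so $u\in\mathcal P$. Now (a) follows from (1.3) and Theorem 3.2.

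Assume SOC, and let $(\eta,w)\perp\operatorname{im}\Gamma$. Then $\Psi_p^T\eta+(G')^Tw=0$ and $B\eta=0$. Multiplying the first equation by $(0,\eta)$ gives $\langle H\eta,\eta\rangle=0$, so $\eta=0$. Hence $\operatorname{im}\Gamma=\mathbf R^n\times\operatorname{im}G'$, and

$$(\mathcal L\cap\mathcal Q)_u=\mathcal L_u=v^0+N \tag{3.6}$$

for every regular $u\in\mathcal P$. Together with (a), (1.4) and (3.3), this proves (b).

If $s\le\dim M$, Theorem 3.1 gives $\dim K(u)<\dim N$ for all $u\in\mathcal P\setminus\{0\}$. Equality in (1.3) then forces $\mathcal P=\{0\}$. Solutions $(p_j,\mu_j)\to(0,\bar\mu)$ with $p_j\ne0$ would give a unit vector in $\mathcal P$, by Theorem 3.2 with $t_j=\|p_j\|$. This proves (c).

For (d), Theorem 3.3 shows that $\{(u,\mu)\in\Sigma\mid u\ne0,\ \mu\in U\}$ is a smooth manifold. By Sard's theorem, almost every $\bar\mu\in U$ is a regular value of its projection to $U$. For such $\bar\mu$ and any $u\in\mathcal P\setminus\{0\}$, the projection has a continuous local section through $(u,\bar\mu)$. Hence $K(u)=N$ and $\mathcal C_u=\mathcal L_u$. It remains to use (a) and (1.4). $\square$

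## 4. Some examples

In all examples $\Phi=f_x$, and variables and constraints are numbered from $0$.

**Example 4.1.** Let $\phi:\mathbf R^l\to\mathbf R^r$ be a homogeneous quadratic mapping, with $l\ge0$ and $r\ge1$, and let $c\in\mathbf R^r$. Take $\sigma=(\tau,z)\in\mathbf R\times\mathbf R^l$, $x\in\mathbf R^{r+1}$, and

$$f=(r+1)x_0+\tfrac12\|x\|^2,\qquad G_0=x_0,$$

$$G_i=x_0+\tau x_i-\tau^2-\phi_i(z)-c_i\tau^3,\quad i=1,\dots,r.$$

For each $\sigma$ this is a strongly convex quadratic program satisfying Slater's condition. Here $M=\{\mu\ge0\mid\sum_i\mu_i=r+1\}$. Near $\bar\mu=(1,\dots,1)$, system (1.1) reads

$$x_0=0,\quad\sum_i\mu_i=r+1,\quad x_i=\mu_i\tau,\quad(\mu_i-1)\tau^2=\phi_i(z)+c_i\tau^3\quad(i\ge1). \tag{4.1}$$

Let $u$ have $d=(1,0)$ and $\xi=(0,1,\dots,1)$. Then $u\in\mathcal P$. The operator

$$\eta\mapsto D_I(u)(0,\eta)=\eta_0(1,\dots,1)+P(0,\eta_1,\dots,\eta_r)$$

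is onto, so $u$ is regular by Proposition 2.1(a). For $\tau>0$, the last equation in (4.1) becomes $(\mu_i-1)/\tau=c_i+\phi_i(z/\tau^{3/2})$. Therefore

$$\mathcal C_u=\{v\in N\mid(v_1,\dots,v_r)\in c+\operatorname{cl}\phi(\mathbf R^l)\},\qquad(\mathcal L\cap\mathcal Q)_u=N.$$

Up to a linear isomorphism, $K(u)$ can thus be the closed range of any homogeneous quadratic mapping. For instance, $\phi(Z)=ZZ^T$ on square matrices gives the positive semidefinite cone.

If $l=0$, then $\mathcal P$ is the line spanned by $u$, and (R) holds. The set $\mathcal C_u$ is a single point, which moves with the cubic coefficients $c$. So third derivatives are needed in Theorem 3.1.

For $l=0$, strictness of (1.3) also persists under small changes of $(\Phi',G'')$. The submersion $\Theta(0,\cdot)$ keeps a nearby zero, at which SSOSC and 2-regularity still hold. Theorem 3.1 and (3.6) then show that (1.3) is strict at the corresponding multiplier.

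**Example 4.2.** In Example 4.1 take $r=l=1$, $\phi(z)=z^2$ and $c=0$. Then (4.1) describes the Whitney umbrella $(\mu_1-1)\tau^2=z^2$. The quadratic form $G_1-G_0$ is nondegenerate in $(\tau,z,x_1)$, so (R) holds on all of $M$. At $\bar\mu=(1-\beta,1+\beta)$ with $|\beta|<1$,

$$\mathcal P=\{(d,\xi)\mid d_2^2=\beta d_1^2,\ \xi=(0,(1+\beta)d_1)\}.$$

For $\beta<0$ we have $\mathcal P=\{0\}$. For $\beta>0$ we have $K(u)=N$ for all nonzero $u\in\mathcal P$. In both cases (1.3) is an equality. At $\beta=0$ the cone $K(u)$ is a half-line, and (1.3) is strict.

At the vertex $\bar\mu=(2,0)$, the operator $\Gamma$ is onto, so (1.3) reduces to the linearization. Here $\pi\mathcal L=\mathbf R^2\times\{0\}$, whereas (2.2) gives $\pi\mathcal C=\mathcal P=\{0\}$. Thus Corollary 3.1(a) needs strict complementarity, although Theorem 3.2 does not.

**Example 4.3.** Let $k\ge2$, $s=1$, $x\in\mathbf R^2$, $\bar\mu=(1,1)$, and

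$$f=2x_0+\tfrac12\|x\|^2+b\sigma^{k+1}x_1,\qquad G_0=x_0,$$

$$G_1=x_0+\sigma^kx_1+x_1^{k+1}-\sigma^{2k}-c\sigma^{2k+1}.$$

The lowest-order part of $G_1-G_0$ is $\sigma^kx_1+x_1^{k+1}$, whose gradient vanishes only at $(\sigma,x_1)=0$. Hence $\|G'(p)^Ta\|$ is at least a constant multiple of $\|(\sigma,x_1)\|^k$ for unit $a$ and small $p$. Together with $\|G(p)\|\ge|x_0|$, this gives (2.5), so (H2) holds.

Near the base solution, stationarity forces $x_1=O(\sigma^k)$. For $\sigma\ne0$, put $x_1=\sigma^kz$. The system becomes $x_0=0$, $\mu_0+\mu_1=2$, and

$$z+\sigma^{k^2-k}z^{k+1}=1+c\sigma,\qquad z+b\sigma=\mu_1\big(1+(k+1)\sigma^{k^2-k}z^k\big).$$

Its local solution has $\mu_1=1+(b+c)\sigma+O(\sigma^2)$. For $d=1$ and $\xi=0$ we get $\mathcal C_u=\{(b+c)(-1,1)\}$. So neither of the degrees $k+1$ and $2k+1$ in Theorem 3.1 can be lowered.

**Example 4.4.** Let $\varphi:\mathbf R\to\mathbf R$ be a $C^\infty$ function with zero set $\{0\}\cup\{2^{-j}\mid j\ge1\}$. Take $s=1$, $G_0=x_0$, $\bar\mu=(1,1)$, and one of the two problems

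$$f=2x_0+\tfrac12x_0^2,\qquad G_1=x_0+\varphi(\sigma),\qquad x\in\mathbf R;$$

$$f=2x_0+x_1x_2+\varphi(\sigma)x_2,\qquad G_1=x_0+\sigma x_1,\qquad x\in\mathbf R^3.$$

In both, solutions near the base solution exist exactly when $\varphi(\sigma)=0$. One may then take $\mu=\bar\mu$, with $x=0$ in the first problem and $x=(0,0,\sigma)$ in the second. So $\mathcal C$ contains a vector with $d=1$, while $\mathcal T$ does not.

The first problem satisfies SSOSC. In the second, $G$ is 2-regular with respect to the primal part of that vector. Neither ingredient of Proposition 2.1(a) alone is therefore sufficient for $\mathcal T_u=\mathcal C_u$.
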